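# Stable Independence and Connectivity in Perfect Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

De Waal and van der Gaag showed that, if an independence relation has a directed perfect map, then every maximally dominant triplet of its stable part involves all variables. We prove this theorem directly from the definition of d-separation. After the arcs that leave the conditioning set are deleted, the connected components of the remaining graph supply the required triplet. No auxiliary separation criterion and no lemmas are needed. We show in addition that the condition in the theorem follows from Pearl's necessary conditions for a directed perfect map, contrary to what was originally stated.

## 1 Introduction

A directed acyclic graph describes independences among its variables through the d-separation criterion. When it describes exactly the statements of a given independence relation, it is called a directed perfect map of the relation. Many relations have no such map, and it is useful to recognise this before a network is built. Pearl [5] listed necessary conditions that serve this purpose.

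De Waal and van der Gaag [6] called an independence statement stable if it survives every enlargement of its conditioning set, and represented the stable statements by their maximal elements in a dominance order. In [7, Theorem 5.5] they proved that, for a relation with a directed perfect map, all these maximal elements are saturated, that is, they mention every variable. Their proof introduces strong d-separation, derives transitivity and composition properties for it, and transfers these to stable independence. We know of no other published proof. The later study of stability by Niepert, Van Gucht and Gyssens [4] concentrates on its logic and on the implication problem.

In this paper we replace that development by a single construction, whose ingredients are familiar. Deleting the arcs that leave the conditioning set is one of the two pruning operations in Darwiche's test for d-separation [1, Chapter 4]. Opening a chain by conditioning on its colliders is a standard device. For an empty conditioning set, Geiger and Heckerman [2] related the components of a network to partitions of its variables into two independent sets, and studied when two variables that are independent in every context can be split by such a partition. Our contribution is the observation that these ingredients give the full theorem at once. The proof does not rely on any result from these works.

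Section 2 collects the definitions. Section 3 contains the proof and compares it with the original one. The remaining material is supplementary: Section 4 relates the theorem to Pearl's conditions, Section 5 draws consequences for network construction, and Section 6 concludes.

## 2 Stability and d-separation revisited

Let $V$ be a finite set of variables. We write $XY$ for $X\cup Y$ and $X\gamma$ for $X\cup\{\gamma\}$. A *triplet* $\langle X,Y|Z\rangle$ consists of pairwise disjoint subsets of $V$ with $X,Y\neq\varnothing$. It is *saturated* if $XYZ=V$. An *independence relation* $\mathcal I$ is a set of triplets, and $\mathcal I\langle X,Y|Z\rangle$ indicates membership. The next two notions are taken from [6].

**Definition 2.1 (Stability)** *A triplet $\langle X,Y|Z\rangle$ is* stable *in $\mathcal I$ if $\mathcal I\langle X,Y|Z'\rangle$ holds whenever $Z\subseteq Z'\subseteq V\setminus XY$. The stable triplets form the* stable part *$\mathcal S_{\mathcal I}$.*

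A saturated triplet of $\mathcal I$ is stable, since $Z'=Z$ is then the only choice.

**Definition 2.2 (S-dominance)** *The triplet $\langle A,B|C\rangle$* s-dominates *$\langle X,Y|Z\rangle$ if $X\subseteq A$, $Y\subseteq B$ and $C\subseteq Z$. A member of $\mathcal S_{\mathcal I}$ is* maximally s-dominant *if no other member s-dominates it.*

Now let $G$ be a directed acyclic graph (DAG) on $V$. A *chain* is a sequence of one or more distinct variables in which consecutive variables are joined by an arc, in either direction. An interior variable of a chain is a *collider* if both its arcs on the chain point towards it. The other interior variables are *non-colliders*. The non-colliders thus are exactly the interior variables that are the tail of an arc of the chain.

**Definition 2.3 (D-separation)** *A set $Z$* blocks *a chain if some non-collider of the chain lies in $Z$, or if some collider neither lies in $Z$ nor has a descendant in $Z$. For a triplet $\langle X,Y|Z\rangle$, the set $Z$* d-separates *$X$ and $Y$ if it blocks every chain from $X$ to $Y$.*

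The graph $G$ is a *directed perfect map* of $\mathcal I$ if $\mathcal I$ consists of exactly the triplets $\langle X,Y|Z\rangle$ for which $Z$ d-separates $X$ and $Y$ in $G$. A relation with such a map is *DAG-isomorphic*.

## 3 Maximally dominant triplets and connectivity

We can now prove the main theorem. Its last sentence is Theorem 5.5 of [7].

**Theorem 3.1 (Saturation)** *Let $\mathcal I$ be DAG-isomorphic. For every stable triplet $\langle X,Y|Z\rangle$ there is a saturated triplet $\langle A,B|Z\rangle\in\mathcal I$ with $X\subseteq A$ and $Y\subseteq B$. Consequently, every maximally s-dominant triplet of $\mathcal S_{\mathcal I}$ is saturated.*

*Proof.* Let $G$ be a directed perfect map of $\mathcal I$, and obtain $H$ from $G$ by deleting all arcs whose tail is in $Z$. Put

$$A=\{v\in V\setminus Z \mid H \text{ has a chain from } X \text{ to } v\},\qquad B=V\setminus AZ.$$

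Then $X\subseteq A$.

Suppose that $H$ has a chain from $X$ to $Y$. Let $s$ be a shortest one and let $C$ be its set of colliders. No interior variable of $s$ lies in $XY$, so $ZC$ is disjoint from $XY$. Every collider of $s$ lies in $ZC$. No non-collider does, since it is the tail of an arc of $H$ and hence is outside $Z$. So $ZC$ does not block $s$ in $G$, which contradicts stability. Therefore $Y\subseteq B$.

By the definition of $A$, every chain in $G$ from $A$ to $B$ uses a deleted arc. The tail of this arc lies in $Z$. It is thus not an endpoint, so it is a non-collider, and $Z$ blocks the chain. Therefore $\mathcal I\langle A,B|Z\rangle$.

This triplet is saturated, hence stable, and it s-dominates $\langle X,Y|Z\rangle$. If the latter is maximally s-dominant, the two are equal. □

For comparison, the proof in [7] says that $Z$ strongly d-separates $X$ and $Y$ if every chain between them has a non-collider in $Z$. It then takes the following steps.

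1. Stability is identified with strong d-separation (after Definition 3.3). That stability implies strong d-separation is asserted without proof.
2. Strong d-separation is shown to be transitive, by concatenating chains (Theorem 4.2).
3. It is shown to satisfy composition (Lemma 4.3).
4. These properties are combined and carried back to $\mathcal S_{\mathcal I}$ (Proposition 4.4 and Lemma 5.4).
5. An unsaturated stable triplet is enlarged by one variable (Theorem 5.5).

The second paragraph of our proof supplies the argument that is omitted in the first step. The third paragraph takes the place of steps 2–4 and of the enlargement, because connectivity in $H$ allocates all remaining variables simultaneously. No chains are concatenated, so repeated variables and the junction of two chains need no attention.

The original proof also opens with the claim that a saturated statement always exists [7, Lemma 5.2]. We do not need this claim, and it has exceptions. The relation of the graph $a\to c\leftarrow b$ consists of $\langle a,b|\varnothing\rangle$ and $\langle b,a|\varnothing\rangle$, neither of which is saturated. This example also contradicts [7, Proposition 5.3], which asserts the existence of a saturated dominant statement. It does not affect Theorem 3.1, as its stable part is empty.

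## 4 Relation to Pearl's conditions

In this section we recover the transitivity of stable independence, and show that both it and the saturation property follow from Pearl's conditions. A *semi-graphoid* is a relation that satisfies the first four of the following rules, in which the sets and $\{\gamma\}$ are pairwise disjoint and $X,Y,W\neq\varnothing$.

- **Symmetry:** $\mathcal I\langle X,Y|Z\rangle\Rightarrow\mathcal I\langle Y,X|Z\rangle$.
- **Decomposition:** $\mathcal I\langle X,YW|Z\rangle\Rightarrow\mathcal I\langle X,Y|Z\rangle$.
- **Weak union:** $\mathcal I\langle X,YW|Z\rangle\Rightarrow\mathcal I\langle X,Y|ZW\rangle$.
- **Contraction:** $\mathcal I\langle X,Y|Z\rangle\wedge\mathcal I\langle X,W|ZY\rangle\Rightarrow\mathcal I\langle X,YW|Z\rangle$.
- **Composition:** $\mathcal I\langle X,Y|Z\rangle\wedge\mathcal I\langle X,W|Z\rangle\Rightarrow\mathcal I\langle X,YW|Z\rangle$.
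- **Weak transitivity:** $\mathcal I\langle X,Y|Z\rangle\wedge\mathcal I\langle X,Y|Z\gamma\rangle\Rightarrow\mathcal I\langle X,\gamma|Z\rangle\vee\mathcal I\langle \gamma,Y|Z\rangle$.

All six are among Pearl's necessary conditions for DAG-isomorphism [5, Section 3.3.3], listed as C1–C7 in [7]. We use symmetry tacitly. We begin with a converse to the first assertion of Theorem 3.1.

**Lemma 4.1 (Restriction)** *Let $\mathcal I$ be a semi-graphoid and let $\langle A,B|Z\rangle\in\mathcal I$ be saturated. Then $\langle X,Y|Z\rangle$ is stable for all non-empty $X\subseteq A$ and $Y\subseteq B$.*

*Proof.* Let $W\subseteq V\setminus XYZ$, so that $W\subseteq AB$. Decomposition gives $\mathcal I\langle X\cup(W\cap A),\,Y\cup(W\cap B)\,|Z\rangle$. Weak union on both sides then gives $\mathcal I\langle X,Y|ZW\rangle$. □

The next theorem adapts an argument of Geiger and Heckerman [2, Theorem 6]. They obtain partitions inductively, with one variable omitted and with that variable observed, and merge them by an axiom called propositional transitivity. To our recollection, their verification of this axiom for Gaussian distributions, which is not reproduced in [2], also uses composition and weak transitivity. The method should therefore be credited to them.

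**Theorem 4.2 (Saturation from Pearl's conditions)** *The conclusions of Theorem 3.1 hold for every semi-graphoid $\mathcal I$ that satisfies composition and weak transitivity.*

*Proof.* We show the following by induction on $|R|$, for all triplets $\langle X,Y|Z\rangle$ and all $R\subseteq V\setminus XYZ$: if $\mathcal I\langle X,Y|ZW\rangle$ for every $W\subseteq R$, then $XYR$ has a partition into sets $A\supseteq X$ and $B\supseteq Y$ with $\mathcal I\langle A,B|Z\rangle$. The choice $R=V\setminus XYZ$ gives the first conclusion, and the second follows as before.

For $R=\varnothing$, take $A=X$ and $B=Y$. Otherwise choose $\gamma\in R$, and apply the induction hypothesis to $R\setminus\{\gamma\}$, once with $Z$ and once with $Z\gamma$. This yields two partitions of $XYR\setminus\{\gamma\}$ with

$$\mathcal I\langle A_1,B_1|Z\rangle\quad\text{and}\quad\mathcal I\langle A_2,B_2|Z\gamma\rangle,$$

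where $A_0=A_1\cap A_2$ contains $X$ and $B_0=B_1\cap B_2$ contains $Y$. By decomposition, $\mathcal I\langle A_0,B_0|Z\rangle$ and $\mathcal I\langle A_0,B_0|Z\gamma\rangle$. By weak transitivity we may assume $\mathcal I\langle A_0,\gamma|Z\rangle$, after interchanging the two sides if necessary.

Decomposition gives $\mathcal I\langle A_0,B_2|Z\gamma\rangle$, so contraction gives $\mathcal I\langle A_0,B_2\gamma|Z\rangle$. If $B_1\setminus B_2$ is non-empty, we also have $\mathcal I\langle A_0,B_1\setminus B_2|Z\rangle$ by decomposition, and we apply composition. In either case $\mathcal I\langle A_0,B_1B_2\gamma|Z\rangle$. The sets $A_0$ and $B_1B_2\gamma$ form the required partition. □

The transitivity property of [7, Lemma 5.4] now appears as a consequence of saturation.

**Corollary 4.3 (Transitivity)** *Let $\mathcal I$ be as in Theorem 3.1 or Theorem 4.2, let $\langle X,Y|Z\rangle$ be stable, and let $\gamma\in V\setminus XYZ$. Then $\langle\gamma,Y|Z\rangle$ and $\langle X\gamma,Y|Z\rangle$ are both stable, or $\langle X,\gamma|Z\rangle$ and $\langle X,Y\gamma|Z\rangle$ are both stable.*

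*Proof.* Take $\langle A,B|Z\rangle$ from the relevant theorem. The variable $\gamma$ lies in $A$ or in $B$, and Lemma 4.1 applies. □

It is stated in [7, Sections 1 and 5] that this transitivity property is not implied by Pearl's conditions, and so detects further relations without a directed perfect map. Theorem 4.2 and Corollary 4.3 show that this is not the case.

## 5 Application to network construction

The test proposed in [7] inspects the maximally s-dominant triplets, and rules out a directed perfect map if one of them is not saturated. Theorem 3.1 shows that the test is sound. By Theorem 4.2, every relation that it rejects also violates one of Pearl's conditions. Its value therefore lies in its speed, since a single pass suffices once these triplets are available. The example in Section 3 shows that a relation must not be rejected merely because it has no saturated statement.

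The results also identify what stable statements reveal about a perfect map. The *moral graph* $G^m$ of a DAG $G$ is obtained by joining all variables with a common child and dropping directions. By [3], $Z$ d-separates $X$ and $Y$ exactly when it separates them in the moral graph of the subgraph induced by $XYZ$ and its ancestors. For a saturated triplet this is $G^m$ itself. Moreover, $Z$ separates $X$ and $Y$ in an undirected graph exactly when $V\setminus Z$ splits into sets $A\supseteq X$ and $B\supseteq Y$ with no edge between them. Theorem 3.1 and Lemma 4.1 thus show that the stable statements are precisely the separations in $G^m$. Eliciting the stable part from an expert amounts to eliciting the moral graph.

## 6 Conclusion

We proved the saturation theorem of de Waal and van der Gaag at full strength from the definitions alone. The proof deletes the arcs that leave the conditioning set and divides the remaining variables by connectivity. Transitivity of stable independence, on which the original proof was built, becomes a corollary. A separate induction shows that both properties already follow from the semi-graphoid axioms together with composition and weak transitivity.

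## References

[1] A. Darwiche. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press, 2009.

[2] D. Geiger and D. Heckerman. Separable and transitive graphoids. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, 1990. arXiv:1304.1145.

[3] S.L. Lauritzen, A.P. Dawid, B.N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

[4] M. Niepert, D. Van Gucht and M. Gyssens. Logical and algorithmic properties of stable conditional independence. *International Journal of Approximate Reasoning*, 51(5):531–543, 2010.

[5] J. Pearl. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann, 1988.

[6] P.R. de Waal and L.C. van der Gaag. Stable independence and complexity of representation. In *Proceedings of the Twentieth Conference on Uncertainty in Artificial Intelligence*, 2004. arXiv:1207.4120.

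[7] P.R. de Waal and L.C. van der Gaag. Stable independence in perfect maps. In *Proceedings of the Twenty-First Conference on Uncertainty in Artificial Intelligence*, 2005. arXiv:1207.1351.
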